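# Scale Selection for Overlapping Spherical Normal Blobs in Polynomial Time, in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the local scales of a multimodal density can all be recovered efficiently, even when its blobs overlap or are nested. The density is a mixture of an unknown number of spherical normals in a fixed dimension $d$. The weights are at least $w$, and any two components are at least a fixed $\delta>0$ apart in a metric equivalent, at small distances, to total variation. The ratio of the scales is unrestricted and the centers may coincide. Given $\delta$ and $w$, our algorithm finds every center, scale and weight to relative accuracy $\varepsilon\le\delta/10$ from $n=w^{-A}\varepsilon^{-2}$ data points, using $O_{d,\delta}(n^2)$ operations on real numbers. For fixed $d$ the exponent $A$ is polynomial in $1/\delta$. We also prove that, for small $\delta$, every method needs an exponent of order at least $\delta^{-2-2/d}$.

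## 1 Motivation for Joint Scale Selection

Comaniciu, Ramesh and Meer [4] proposed to read the scale of the data from a local spherical normal model. They proved that, for a single normal density and large samples, the bandwidth normalized mean shift is longest when the bandwidth equals the standard deviation. The rule was extended to full covariance matrices in [3]. The data that motivated it, however, are multidimensional and contain many blobs of very different sizes. A window then sees its own blob, the neighboring blobs, the wider ones that cover it, and all the narrower ones inside it.

In this paper we ask whether the data still determine all the scales, and whether they can be computed. The answer is positive for spherical blobs in any fixed dimension, provided that no blob is too light and no two are almost identical. We first compare this with the known guarantees for mixtures of $k$ normals.

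### 1.1 Distant Centers or a Common Scale

Regev and Vijayaraghavan [11] gave a polynomial time algorithm in fixed dimension when the centers are a sufficiently large multiple of $\sqrt d$ standard deviations apart. They also treat unequal variances, with the parameters in a bounded range. The convex method of Giard, De Castro and Marteau [6] allows unknown diagonal covariances, under a separation that grows with $k$ and with the range of the variances. Neither result covers heavily overlapping blobs.

For a common known scale, Qiao et al. [10] handle any fixed separation in fixed dimension, in time polynomial in $k$. They list the extension to components that are not translates of each other as a direction for further work, even on the line.

### 1.2 Overlap with Unequal Scales

The moment methods of Moitra and Valiant [7] and Belkin and Sinha [1] allow general covariances and any separation, at a cost at least exponential in $k$. An exponential cost is unavoidable when the separation decreases like a suitable power of $k$ [7]. The effect of separation on estimation rates is studied in [8] for location mixtures and in [14] for location-scale mixtures. Identifiability of infinite location-scale mixtures is studied in [9].

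We keep the separation fixed, however small, and let both $k$ and the range of scales grow. The natural approach is to remove the blobs one scale at a time. Each octave then multiplies the error by a constant, and there can be $k$ occupied octaves. We avoid this loss with probes that look to only one side of a blob. When each probe faces the side with fewer blobs, the error is amplified only $O(\log k)$ times.

## 2 Scale Selection in a Mixture

### 2.1 Definitions

A *blob* is a point $z=(\mu,\sigma)\in\mathbb R^d\times(0,\infty)$. We write $t=\sigma^2$, denote by $\phi_z$ the density of $N(\mu,tI)$, and put $o=(0,1)$. Distances and balls in the space of blobs refer to the hyperbolic metric

$$\cosh\rho(z,\tilde z)=1+\frac{|\mu-\tilde\mu|^2+(\sigma-\tilde\sigma)^2}{2\sigma\tilde\sigma}.$$

It is invariant under translations, dilations and reflections of the data. Up to constants depending on $d$, $\min(1,\rho)$ is equivalent to $\|\phi_z-\phi_{\tilde z}\|_1$. A small $\rho$ means a small relative error in the scale and a small error in the center, in units of the scale.

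For $0<\delta\le1$, let $\mathcal S_\delta$ consist of the finitely supported nonnegative measures on blobs with mass at most one and atoms pairwise at least $\delta$ apart. Put $f_\pi=\int\phi_z\,d\pi(z)$. Let $\|\chi\|_{\rm Lip}$ be the supremum of $|\chi|$ plus its Lipschitz constant, and let

$$\|\nu\|_*=\sup\Big\{\int\chi\,d\nu:\ \chi\text{ real},\ \|\chi\|_{\rm Lip}\le1\Big\}.$$

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$.

### 2.2 Main Results

Theorems 1 and 2 hold with

$$A=C\big(\delta^{-1}\log(2/\delta)\big)^{16}.$$

**Theorem 1** *If $\pi,\tilde\pi\in\mathcal S_\delta$ have at most $k$ atoms each, $k\ge2$, then*

$$\|\pi-\tilde\pi\|_*\le k^{A}\,\|f_\pi-f_{\tilde\pi}\|_1 .$$

**Theorem 2** *There is an algorithm with the following property. Let $\pi\in\mathcal S_\delta$ be a probability measure with atoms $z_1,\dots,z_k$ and weights $w_j\ge w$, where $w\le1/2$. Let $\varepsilon\le\delta/10$. The algorithm receives $\delta,w,\varepsilon$ and $n=\lceil w^{-A}\varepsilon^{-2}\rceil$ independent points from a law within total variation $w^A\varepsilon$ of $f_\pi$. With probability at least $9/10$ it returns exactly $k$ weighted blobs which, after relabeling, satisfy*

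$$\rho(\hat z_j,z_j)\le\varepsilon,\qquad|\hat w_j-w_j|\le\varepsilon w .$$

*It uses at most $C(d,\delta)\,n^2$ operations.*

An operation is a real arithmetic operation, a comparison, or an evaluation of an elementary function or of the complex error function.

Theorem 2 also selects a bandwidth for each data point. Assign to $x$ the index $j$ that maximizes $\hat w_j\phi_{\hat z_j}(x)$, and the bandwidth $\hat\sigma_j$. We have $\sum_j\|\hat w_j\phi_{\hat z_j}-w_j\phi_{z_j}\|_1\le C\varepsilon$. Hence, for a new point from $f_\pi$, the probability of choosing the wrong blob is within $C\varepsilon$ of that of the best rule that knows $\pi$.

**Theorem 3** *Let $\delta\le\delta_0(d)$. For infinitely many $k$ there are probability measures $\pi,\tilde\pi\in\mathcal S_\delta$, with $k$ and $k-1$ atoms and all weights at least $1/(2k)$, such that one atom of $\pi$ is at least $\delta$ away from all atoms of $\tilde\pi$, and*

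$$\|f_\pi-f_{\tilde\pi}\|_1\le k^{-c\,\delta^{-2-2/d}} .$$

Thus the degree of the polynomial must grow as a power of $1/\delta$. For a common known scale the degree does not depend on the separation [10].

## 3 One-Sided Probes

The *response* of a bounded function $\psi$ on $\mathbb R^d$ is $u_\psi(z)=\int\psi\phi_z$. The integral $\int u_\psi\,d\pi=\int\psi f_\pi$ can be estimated from the data. Responses solve the heat equation $\partial_tu=\frac12\Delta_\mu u$. By the standard interior estimates, the hyperbolic gradient of a solution at a point is at most $Ch^{-2}$ times its supremum on the ball of radius $h\le1$ around that point.

### 3.1 Chirped Kernels

Fourier probes with a normal window are used in [10]. We give the window a complex variance. Let $R$ be large, write $x=(x_1,x')$, and put $r=(4+3\mathrm i)/5$ and $p_0=1+2\mathrm i$. For $P\in\mathbb C$ and $s\in\mathbb R^{d-1}$ define

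$$\psi_{P,s}(x)=\exp\Big(-\frac{(x_1-P)^2}{2r}\Big)\exp\Big(-\frac{|x'|^2}{2R^2}+\mathrm is\cdot x'\Big).$$

When $d=1$ the variables $x'$ and $s$ are absent. With $\beta=(1+t/R^2)^{-1}$, the response is

$$u_{P,s}(z)=\Big(\frac{r\beta^{d-1}}{r+t}\Big)^{1/2}\exp\Big(-\frac{(\mu_1-P)^2}{2(r+t)}-\frac{\beta|\mu'|^2}{2R^2}+\mathrm i\beta s\cdot\mu'-\frac{\beta t|s|^2}2\Big).\tag{1}$$

Its size is governed by

$$U_p(y,t)=-\operatorname{Re}\frac{(y-p)^2}{2(r+t)},\qquad U=U_{p_0},\qquad V(z)=U\Big(\frac{\mu_1}R,t\Big)-\frac{|\mu'|^2}{2R^4}.$$

Direct computation gives

$$U(y,0)=\tfrac25\,y(5-y),\qquad U(0,t)=\frac{15t}{2(5t^2+8t+5)}.\tag{2}$$

In particular $V\ge0.16$ on the unit ball around $o$ when $R$ is large. So $\psi_{Rp_0,0}$ is large only to the right of the origin, yet it responds strongly to blobs centered at the origin.

For $p$ near $p_0$ we have

$$U_p(y,t)\le\frac{C-cy^2}{1+t},\qquad|U_p-U|\le C|p-p_0|(1+|y|).$$

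Hence $t$, $|\mu_1|/R$ and $|\mu'|/R^2$ are bounded on $\{V\ge0.04\}$, and $\max(V,0.04)$ is $C$-Lipschitz. Put $q=(\mu_1-P)/(r+t)$. Then $R^2U_{P/R}(\mu_1/R,t)=-\frac12\operatorname{Re}(q^2(r+t))$, which is nonpositive for real $q$. We can therefore fix $c_0>0$ such that $|P-Rp_0|\le c_0R$ implies

$$U_{P/R}\le\max(U,0)+0.01,\qquad cR\le|\operatorname{Im}q|\le|q|\le CR\ \text{ on }\{V\ge0.04\}.\tag{3}$$

Define

$$\Omega=\{(P,s):|P-Rp_0|\le c_0R,\ |s|\le\sqrt R\},\qquad\mathcal K=\{\sigma\ge\eta/2,\ V\ge0.05\}.$$

The small constant $\eta$ is chosen in Section 4.1. The next lemma, proved in the Appendix, says that separated blobs in $\mathcal K$ cannot cancel at the exponential order $R^2$.

**Lemma 1** *Let $R=L^8$ with $L\ge C_1\delta^{-1}\log(2/\delta)$, where $C_1=C_1(d,\eta)$ is large enough. If $\nu$ is a difference of two measures in $\mathcal S_\delta$ carried by $\mathcal K$, then*

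$$\|e^{R^2V}\nu\|_*\le e^{R^{3/2}}\sup_\Omega\Big|\int u_{P,s}\,d\nu\Big| .$$

### 3.2 Properties of the Probes

Let $I=[R/100,5R]$ and $Q=I\times[-3R^2,3R^2]^{d-1}$. Let $N=\lceil\alpha R^2\rceil$, where $\alpha$ is a small absolute constant. From the first factor of $\psi_{P,s}$ subtract its $L^2(I)$ projection on the polynomials of degree less than $N$. Multiply the product by the indicator of $Q$ and call the result $\tilde\psi_{P,s}$. The *probes* are

$$\Psi=\{e^{-0.15R^2}\tilde\psi_{P,s}:(P,s)\in\Omega\}.$$

**Lemma 2** *For large $R$ the following hold.*

*(a) The probes, and their derivatives in $(P,s)$ of order at most $d+1$, are bounded by $e^{3R^2}$. If $D$ is the Euclidean distance from $\mu$ to $Q$, then*

$$|u_\psi(z)|\le e^{4R^2}\min\{1,(C/\sigma)^N\}\,e^{-D^2/4\sigma^2},\qquad\psi\in\Psi .$$

*(b) If $V(z)\le0.07$, then $|u_\psi(z)|\le e^{-0.05R^2}$ for $\psi\in\Psi$.*

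*(c) For $R$ and $\nu$ as in Lemma 1, and $\theta$ supported in the unit ball around $o$,*

$$\|\theta\nu\|_*\le\|\theta\|_{\rm Lip}\,\sup_{\psi\in\Psi}\Big|\int u_\psi\,d\nu\Big| .$$

**Proof** We first show that

$$\|\tilde\psi_{P,s}-\psi_{P,s}\|_\infty\le e^{0.04R^2}.\tag{4}$$

Let $F(x_1)$ be the first factor of $\psi_{P,s}$. By (2) and (3), $|F|\le e^{2.51R^2}$ everywhere and $|F|\le e^{0.03R^2}$ outside $I$. Hence $|\psi_{P,s}|\le e^{0.03R^2}$ outside $Q$.

Let $\ell_j$ be the Legendre polynomials of $I$, scaled to have maximum one on $I$. They satisfy $|\ell_j(v)|\le C^j(1+|v|/R)^j$ for complex $v$. With $Z$ standard normal, $\int_{\mathbb R}F\ell_j=\sqrt{2\pi r}\,E\,\ell_j(P+\sqrt rZ)$, whose modulus is at most $C^{j+1}$ for $j\le R^2$. Since $|F|\le e^{-cx_1^2}$ for $|x_1|\ge CR$, the integral of $|F\ell_j|$ outside $I$ is at most $C^{j+1}Re^{0.03R^2}$. The projection of $F$ is thus at most $N^2C^Ne^{0.03R^2}$ on $I$. This gives (4) for small $\alpha$.

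(a) Differentiation in the parameters and projection cost only powers of $R$, which proves the first claim. A normal tail bound gives the response estimate with $1$ in place of the minimum. For $\sigma\ge1$, expand $\phi_z$ in $x_1$ about a point of $I$. The probe annihilates the terms of degree less than $N$. Cramér's inequality for Hermite functions gives $|\partial_1^N\phi_z|\le C\sqrt{N!}\,\sigma^{-N-d}e^{-D^2/4\sigma^2}$ on $Q$. The estimate follows because $(5R)^N/\sqrt{N!}\le C^N$.

(b) If $U\le0.07$, then (1) and (3) give $|u_{P,s}|\le e^{0.08R^2}$. Otherwise $t$ is bounded and $|\mu'|^2/2R^2\ge R^2(U-0.07)$, so $|u_{P,s}|\le Ce^{0.08R^2}$. Now apply (4).

(c) Put $S=\|e^{R^2V}\nu\|_*$. The lower bounds for $V$ on $\mathcal K$ and on the unit ball give

$$\|\nu\|_*\le CR^2e^{-0.05R^2}S,\qquad\|\theta\nu\|_*\le CR^2e^{-0.16R^2}\|\theta\|_{\rm Lip}\,S.$$

By (4), replacing $\psi_{P,s}$ with $\tilde\psi_{P,s}$ changes the integral in Lemma 1 by at most $CR^2e^{-0.01R^2}S$. Hence $S\le2e^{R^{3/2}+0.15R^2}\sup_\Psi|\int u_\psi\,d\nu|$, and (c) follows. ∎

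## 4 From Local to Global Scale Selection

### 4.1 Facing the Lighter Side

Let $\zeta_a=(\mu_a,\sigma_a)$, $a=1,\dots,M$, be blobs pairwise at least $1/4$ apart. We call them *cells* and denote their unit balls by $B_a$. For a small constant $\gamma>0$, define the soft count

$$m(z)=\sum_{l=1}^M\Big(1+\frac{|\mu_1-\mu_{l,1}|}{R\sigma}\Big)^{-\gamma},\qquad W_a=m(\zeta_a)^{20R^2}.$$

Then $1\le W_a\le M^{20R^2}$, whatever the range of the scales.

The *frame* of cell $a$ is obtained by translating and dilating so that $\zeta_a=o$. If necessary we also reflect $x_1$, so that the terms with $\mu_{l,1}>0$ contribute at most half of $m(\zeta_a)$. This choice is modeled on the heavy and light edges of a tree [13].

Fix a cutoff $0\le\chi\le1$ with $\|\chi\|_{\rm Lip}\le C$ that equals one on $\{\sigma\ge\eta,\ V\ge0.06\}$ and vanishes outside $\mathcal K$. Let $\Psi_a,\mathcal K_a,\chi_a$ be the objects that become $\Psi,\mathcal K,\chi$ in the frame of $a$. The interference of cell $b$ with cell $a$ is measured by

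$$K_{ab}=\sup_{\psi\in\Psi_a}\|(1-\chi_a)u_\psi\|_{{\rm Lip}(B_b)}.$$

**Lemma 3** *There are $\gamma,\eta>0$, depending only on $d$, such that for large $R$, every set of cells and every $b$,*

$$\sum_aK_{ab}W_b/W_a\le e^{-0.01R^2}.$$

**Proof** Work in the frame of $a$. For a blob $z$ put $y=\mu_1/R$ and $T=1+\sigma+|y|+|\mu'|/R^2$. Comparing term by term gives $m(z)\le(1+\sigma+|y|)^\gamma m(o)\le T^\gamma m(o)$. Moreover,

$$m(z)\le\tfrac34\,m(o)\qquad\text{if }\sigma\le3\eta\text{ and }1/400\le y\le6.\tag{5}$$

Indeed, the terms with $\mu_{l,1}>0$ are multiplied by at most $8^\gamma$, and the others by at most $(400\sigma)^\gamma$. So it suffices that $\frac128^\gamma+(1200\eta)^\gamma\le\frac34$. This holds when first $\gamma$ and then $\eta$ are small.

Now let $z=\zeta_b$. Lemma 2(a) and the interior estimates give

$$K_{ab}\le e^{5R^2}\min\{1,(C/\sigma)^N\}\,e^{-cD^2/\sigma^2}.\tag{6}$$

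Call $a$ a *parent* of $b$ if $\sigma\le3\eta$ and $D\le R/200$.

*Parents.* By (5), $m(\zeta_b)\le\frac34m(\zeta_a)$ for each parent. Suppose that $a,a'$ are parents with $\sigma_{a'}\le\eta\sigma_a$. In the frame of $a$, the values of $y$ at $\zeta_{a'}$ and $\zeta_b$ differ by at most $6\eta\le1/400$. Thus (5) also gives $m(\zeta_{a'})\le\frac34m(\zeta_a)$.

Each parent has $|\mu_a-\mu_b|\le CR^2\sigma_a$. Since the cells are separated, at most $R^C$ parents have scales in any interval $[h,h/\eta]$. Listing the parents by increasing scale, we see that they contribute at most

$$R^Ce^{5R^2}\sum_{i\ge1}(3/4)^{20R^2i}\le e^{-R^2/2}.$$

*Other cells.* We claim that they satisfy

$$K_{ab}\,T^{20\gamma R^2}\le e^{-0.02R^2}\big(\min(1,\sigma)/T^2\big)^{d+1}.\tag{7}$$

Require $20\gamma\le\alpha/16$, and choose a large constant $T_0$ independent of $\gamma$ and $\eta$. There are three cases.

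1. Let $T\ge T_0$. If $\sigma\ge\sqrt T$, then (6) gives $K_{ab}\le e^{5R^2}T^{-\alpha R^2/4}$. Otherwise $D\ge RT/4$, so $D^2/\sigma^2\ge R^2T\max(1,\sigma^{-2})/16$. Each bound implies (7).
2. Let $T<T_0$ and $\sigma>3\eta$. On $B_b$ the factor $1-\chi_a$ vanishes wherever $V\ge0.06$. Lemma 2(b) and the interior estimates give $K_{ab}\le Ce^{-0.05R^2}$. Choose $\gamma$ so that $T_0^{20\gamma}\le e^{0.01}$.
3. Let $T<T_0$, $\sigma\le3\eta$ and $D>R/200$. Then $K_{ab}\le\exp(5R^2-cR^2/\sigma^2)$, which suffices for small $\eta$.

Since $e^{\rho(\zeta_a,\zeta_b)}\le R^4T^2/\sigma$, the right side of (7) is at most $R^Ce^{-0.02R^2}e^{-(d+1)\rho(\zeta_a,\zeta_b)}$. A ball of radius $h$ contains at most $Ce^{dh}$ cells. Summing over $a$ completes the proof. ∎

From now on $\gamma$ and $\eta$ are fixed, and $R=(C\delta^{-1}\log(2/\delta))^8$ is large enough for all three lemmas. The exponent $A$ is a large constant multiple of $R^2$.

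### 4.2 Stability

Put $\theta_a^0=(1-\rho(\cdot,\zeta_a))_+$ and $\theta_a=\theta^0_a/\max(\frac12,\sum_b\theta_b^0)$. Then $\|\theta_a\|_{\rm Lip}\le C$ and $\theta_a\chi_a=\theta_a$. Also $\sum_a\theta_a=1$ at every point within $1/2$ of a cell.

Write $|\nu|_a=\sup_{\psi\in\Psi_a}|\int u_\psi\,d\nu|$. A real Lipschitz function on $B_b$ extends to all blobs with the same norm. Therefore, for any signed measures $\nu_b$,

$$\Big|(1-\chi_a)\sum_b\theta_b\nu_b\Big|_a\le2\sum_bK_{ab}\|\theta_b\nu_b\|_* .\tag{8}$$

**Proof of Theorem 1** As cells take a maximal $1/4$-separated subset of the atoms of $\pi$ and $\tilde\pi$, so that $M\le2k$. Let $\nu=\pi-\tilde\pi$ and $e_a=\|\theta_a\nu\|_*$. Lemma 2(c) applies to $\chi_a\nu$. With (8) it gives

$$e_a\le C|\chi_a\nu|_a\le Ce^{3R^2}\|f_\nu\|_1+C\sum_bK_{ab}e_b .$$

Divide by $W_a$ and sum over $a$. By Lemma 3 the last term contributes at most half of the left side. Hence

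$$\|\nu\|_*\le M^{20R^2}\sum_ae_a/W_a\le CM^{20R^2+1}e^{3R^2}\|f_\nu\|_1\le k^A\|f_\nu\|_1 .\qquad∎$$

### 4.3 The Algorithm

The same inequality makes repeated local fitting a contraction. An iteration based on diagonal dominance appears in [11], where it is started near the true parameters. The one below starts from zero.

**Joint Scale Selection Algorithm**

Given the data points and $\delta,w,\varepsilon$:

1. From $\lceil Cw^{-3}\rceil$ disjoint pairs $(X,X')$ of data points form the blobs $(X,|X-X'|)$, skipping pairs with $X=X'$. As cells take a maximal $1/4$-separated subset.
2. For each probe $\psi$, let $Y_\psi$ be its average over the remaining data. Set $\hat\pi=0$ and all $g_a=0$.
3. For every cell $a$ find, to precision $1/n$, a measure $g_a\in\mathcal S_\delta$ carried by $\mathcal K_a$ that minimizes the misfit
$$\sup_{\psi\in\Psi_a}\Big|Y_\psi-\int(1-\chi_a)u_\psi\,d\hat\pi-\int u_\psi\,dg_a\Big| .$$
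Then replace $\hat\pi$ by $\sum_a\theta_ag_a$. Perform this step $\lceil\log_2n\rceil$ times.
4. Keep the atoms of $\hat\pi$ whose ball of radius $\varepsilon/2$ has $\hat\pi$-mass at least $w/2$. Return a maximal $\delta/2$-separated subset $\{\hat z_j\}$ of them. Let $\hat w_j$ be the $\hat\pi$-mass of the ball of radius $\delta/2$ around $\hat z_j$.

Precision $1/n$ means that the computed nonnegative measure is within $1/n$, in $\|\cdot\|_*$, of an admissible measure whose misfit is within $1/n$ of the infimum.

**Proof of Theorem 2**

*Cells.* A pair produces a blob within $1/4$ of $z_j$ with probability at least $cw^2-2w^A\varepsilon\ge cw^2/2$. Since $k\le1/w$, with probability at least $19/20$ every $z_j$ is within $1/2$ of a cell. On this event $\pi=\sum_a\theta_a\pi$.

*Sampling error.* Condition on the cells and let $\Delta_a=\sup_{\Psi_a}|Y_\psi-\int u_\psi\,d\pi|$. By the Sobolev inequality on $\Omega\subset\mathbb R^{d+1}$, this supremum is at most $R^C$ times the sum of the $L^1(\Omega)$ norms of the derivatives of order at most $d+1$. Lemma 2(a) then gives $E\Delta_a\le e^{4R^2}(n^{-1/2}+w^A\varepsilon)$. By Markov's inequality, with probability at least $19/20$,

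$$\sum_a\Delta_a\le40Me^{4R^2}w^{A/2}\varepsilon .$$

*Contraction.* Let $e_a=\|\theta_a(g_a-\pi)\|_*$. We have $\hat\pi-\pi=\sum_b\theta_b(g_b-\pi)$. By (8), the admissible measure $\chi_a\pi$ has misfit at most $\Delta_a+2\sum_bK_{ab}e_b$. The triangle inequality and Lemma 2(c) give

$$e_a^{\rm new}\le C\Big(\Delta_a+\frac1n+\sum_bK_{ab}e_b\Big).$$

The quantity $\mathcal E=\sum_ae_a/W_a$ is initially at most one. By Lemma 3 it satisfies $\mathcal E^{\rm new}\le\mathcal E/2+C\sum_a(\Delta_a+1/n)$. Since $M\le Cw^{-3}$ and $\delta\ge1/R$, after the last repetition we have

$$\|\hat\pi-\pi\|_*\le CM^{20R^2+1}e^{4R^2}w^{A/2}\varepsilon\le\varepsilon\delta w/100 .\tag{9}$$

*Rounding.* Test (9) with $(\varepsilon/4-\rho(\cdot,z_j))_+$ and with $\min(\varepsilon/4,\min_j\rho(\cdot,z_j))$. It follows that the ball of radius $\varepsilon/4$ around each $z_j$ has $\hat\pi$-mass at least $0.9w$, and that the mass outside these balls is at most $0.1w$. Step 4 therefore returns exactly one point within $\varepsilon$ of each $z_j$, and no other point.

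The indicator that defines $\hat w_j$ lies between two functions that equal one at $z_j$, vanish at the other atoms of $\pi$, and have norm at most $4/\delta$. So $|\hat w_j-w_j|\le\varepsilon w$.

*Cost.* In this paragraph constants may depend on $\delta$. An admissible measure has a bounded number of atoms, and admissibility is a semialgebraic condition. In the frame of $a$, the probes are entire functions of $(P,s)$, locally bounded uniformly in $x$. Their responses are also analytic in $z$ near a box containing $\mathcal K$. Chebyshev interpolation thus replaces the expression in Step 3 by a polynomial of degree $O(\log n)$ in a bounded number of real variables, with error at most $1/(10n)$.

A first-order sentence over the reals with a bounded number of variables and polynomials can be decided in a number of operations polynomial in the degree [12]. We apply this to the existence of an admissible measure with parameters in a given box and misfit below a given level. Bisection on the level, and then on the parameters, solves each local problem in $(\log n)^{O(1)}$ operations. Including the evaluations at the interpolation nodes, the total cost is $(nM+M^2)(\log n)^{O(1)}$. This is $O(n^2)$, because $M\le\sqrt n$. ∎

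## 5 Limits of Scale Selection

A comb of normals is almost constant, a fact used for the lower bound in [7]. We cancel the remaining oscillation with finer combs, and repeat.

**Proof of Theorem 3** Let $b=\lfloor(10\delta)^{-1/d}\rfloor$, $\kappa=b^d$ and $v=\kappa^{-1}(1,b,\dots,b^{d-1})$. For $\ell\ge0$ and $0\le i<\kappa$, *row $i$ of level $\ell$* consists of the blobs with

$$\mu=x+i4^{-\ell}v,\quad x\in2\pi4^{-\ell}\mathbb Z^d,\qquad t=16^{-\ell}\kappa^2(1+i/\kappa).$$

All these blobs are pairwise at least $1/(5\kappa)\ge2\delta$ apart.

*One level.* Give a row the weights $\lambda4^{-\ell d}e^{\mathrm ia\cdot x}$, where $\lambda\in\mathbb C$ and $a$ is a residue class of $\mathbb Z^d$ modulo $4^\ell$. The weighted sum of its densities is $2\pi$-periodic. Its unnormalized Fourier coefficient at $\xi$ vanishes unless $\xi\equiv a$. In that case, with $\xi_\ell=4^{-\ell}\xi$, it equals

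$$\lambda\,e^{-\kappa^2|\xi_\ell|^2/2}\,y_\xi^{\,i},\qquad y_\xi=\exp(-\kappa|\xi_\ell|^2/2-\mathrm iv\cdot\xi_\ell).$$

The *cost* of a combination at one level is the sum of $|\lambda|$ over rows and classes.

The box $\mathcal B_\ell=4^\ell[-b/2,b/2)^d$ contains $\kappa$ frequencies from each class. Their values of $v\cdot\xi_\ell$ form a progression with step $1/\kappa$, so $|y_\xi-y_{\xi'}|\ge|y_\xi|/(2\kappa)$. By Lagrange interpolation, level $\ell$ can produce the coefficient one at a given $\xi\in\mathcal B_\ell$, and zero on the rest of $\mathcal B_\ell$, at cost at most $(4\kappa)^\kappa e^{\kappa^2|\xi_\ell|^2}$.

*Many levels.* Start with row $0$ of level $0$, with $\lambda=1$. For $\ell\ge1$, use level $\ell$ to cancel all the frequencies in $\mathcal B_\ell$ of the sum of the earlier levels. Let $a_\ell$ be its cost, and put $H=\kappa^2b^2/16$. Then $a_0=1$ and $a_1\le C(4\kappa)^\kappa$.

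For $\ell\ge1$, the frequencies left after level $\ell$ satisfy $|\xi_j|\ge4^{\ell-j}b/2$. Summing over each class of each earlier level gives

$$a_{\ell+1}\le(4\kappa)^\kappa\sum_{j\le\ell}a_j\max_{a}\sum_{\substack{\xi\equiv a\ ({\rm mod}\ 4^j)\\ \xi\notin\mathcal B_\ell}}e^{-7\kappa^2|\xi_j|^2/16}\le C(4\kappa)^\kappa\sum_{j\le\ell}a_je^{-16^{\ell-j}H}.$$

For small $\delta$ we have $2C(4\kappa)^\kappa\le e^{H/2}$, and induction gives $a_\ell\le e^{H-H\ell/2}$. By the same summation, the sum of levels $0,\dots,J$ is uniformly bounded by $Ce^{-HJ/2}$. Take its real part.

*Localization.* Multiply by $e^{-|x|^2/2S^2}$, where $S=4^J$. With $\beta=(1+t/S^2)^{-1}$, the density of $N(\mu,tI)$ becomes that of $N(\beta\mu,\beta tI)$ times $\beta^{d/2}e^{-\beta|\mu|^2/2S^2}$. Discard the terms with $|\mu|>S^{3/2}$. For large $J$ their total $L^1$ norm is at most $e^{-S/4}$. The other blobs move by $O(\kappa S^{-1/2})$ and so remain $\delta$-separated.

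The number $k$ of remaining blobs lies between $S$ and $S^{3d}$, and the level $0$ blob at the origin has coefficient at least $1/2$. Divide by the coefficient of largest modulus and relabel. We obtain $F=\sum_{j\le k}c_j\phi_{z_j}$ with

$$c_1=1,\qquad|c_j|\le1,\qquad\|F\|_1\le k^{-cH}.$$

Let $\pi$ have weights proportional to $1,2,\dots,2$ on $z_1,\dots,z_k$. Let $\tilde\pi$ have weights proportional to $2-c_j$ on $z_2,\dots,z_k$. The normalizing sums are $2k-1$ and $2k-1-\int F$. Thus all weights are at least $1/(2k)$, and $\|f_\pi-f_{\tilde\pi}\|_1\le\|F\|_1$. Finally, $H\ge c\delta^{-2-2/d}$. ∎

## 6 Discussion

For spherical normal blobs in fixed dimension, any fixed statistical separation makes scale selection a polynomial problem. Neither nesting nor the range of the scales enters the bound. Unknown scales have a price nevertheless, since they make the degree depend on the separation.

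The result concerns feasibility, and its constants are far too large for image analysis. We have not determined the best exponent, which for small $\delta$ lies between the orders $\delta^{-2-2/d}$ and $(\delta^{-1}\log(2/\delta))^{16}$. The proof of Lemma 1 uses sphericity, and we make no claim for general covariance matrices.

A blob is a point source for the heat equation, so the one-sided probes are related in spirit to backward uniqueness in a half-space [5]. No result from that theory is used here.

## APPENDIX

### Proof of Lemma 1

We select a dominant atom and build a combination of the responses $u_{P,s}$ that isolates it. The selection uses a logarithmic potential of the kind that Berndtsson and Ortega-Cerdà [2] used for interpolation by entire functions.

Constants may now depend on $d$ and $\eta$. Put $n_0=16(3d+35)$ and $\vartheta=(\log L)/(\delta L)$. By increasing $C_1$ we make $\vartheta$ as small, and $L$ as large, as needed. Let $\mathcal O=\sup_\Omega|\int u_{P,s}\,d\nu|$.

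**Atoms.** Let $\nu\neq0$ have nonzero masses $c_j$ at points $z_j$. There are at most $R^{3d}$ of them. Call two atoms *partners* if they are less than $\delta/3$ apart. An atom has at most one partner.

A pair of partners is *tight* if their distance is at most $R^{-3}$. For a tight pair, ordered so that $|c_j|\ge|c_{j'}|$, put

$$e_j=|c_j+c_{j'}|+|c_j|\,\rho(z_j,z_{j'}),\qquad e_{j'}=0 .$$

For all other atoms put $e_j=|c_j|$. On $\mathcal K$ we have $|u_{Rp_0,0}|\asymp e^{R^2V}$, and therefore

$$\|e^{R^2V}\nu\|_*\le R^C\max_je_j|u_{Rp_0,0}(z_j)|.\tag{A.1}$$

**Coordinates.** For a given $P$, let $q=(\mu_1-P)/(r+t)$, $\omega=\beta\mu'$ and $\Lambda=(q,L^2\omega)$. Let $\Delta$ denote a difference between two points $z,\tilde z$ lying within $2R^{-3}$ of $\mathcal K$. Then $\Delta q=(\Delta\mu_1-\tilde q\,\Delta t)/(r+t)$. By (3) and $|\mu'|\le CR^2$,

$$|\Delta q|\asymp|\Delta\mu_1|+R|\Delta t|,\qquad|\Delta\mu'|\le2|\Delta\omega|+C|\Delta t|.\tag{A.2}$$

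Consider the atoms whose images $\Lambda_j$ lie in a Euclidean ball of radius $h\le2L$. Their values of $t$ and $\mu'$ differ by at most $C/L$, which is much smaller than $\delta$. Except between partners, their values of $\mu_1$ are thus $c\delta$-separated. So the ball contains at most $C(1+h/\delta)$ atoms.

**The potential.** Let $H(x)=\log x+1-x$ for $0<x\le1$, and $H(x)=0$ for $x\ge1$. Then $H_1=\log-H$ is concave and continuously differentiable, with $0\le H_1'\le1$. Define

$$\varphi(\Lambda)=\frac{n_0}2\sum_lH\Big(\frac{L^{-3}+|\Lambda-\Lambda_l|^2}{L^2}\Big).$$

The counting bound gives

$$-C\vartheta L^2\le\varphi\le0,\qquad|\nabla\varphi|\le CL^{3/2}+C\delta^{-1}\log L\le CL^{3/2}.\tag{A.3}$$

Using $\min(a,b)\le a^{0.1}b^{0.9}$, we deduce

$$|\varphi(q,L^2\omega)-\varphi(q,L^2\tilde\omega)|\le CL^{3.35}|\omega-\tilde\omega|^{0.9}.\tag{A.4}$$

The number $\varphi_j(P)=\varphi(\Lambda_j)$ is $1$-Lipschitz in $P$. Indeed, (A.2) gives $|\partial_P(q_j-q_l)|\le C|q_j-q_l|/R$. Each of the $O(L^2)$ nonzero terms therefore has derivative $O(1/R)$.

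**Selection.** Over the atoms with $e_j>0$ and over $|P-Rp_0|\le c_0R$, maximize

$$F(j,P)=\log\big(e_j|u_{P,0}(z_j)|\big)+\varphi_j(P)-\Gamma|P-Rp_0|^2 .$$

The first two terms are $CR$-Lipschitz in $P$. For a large constant $\Gamma$, the maximizer therefore has $|P-Rp_0|\le c_0R/2$. Fix this $P$ and mark the maximizing atom by a star. Put $\lambda=q-q_\star$, and let $\lambda_i$ be its value at $z_i$.

For $|v|\le c_0R/2$, add the inequalities $F(i,P+v)\le F(\star,P)$ and $F(\star,P-v)\le F(\star,P)$. By (1),

$$F(i,P)-F(\star,P)\le-\operatorname{Re}(v\lambda_i)+C|v|^2+2|v| .$$

Take $v=c\bar\lambda_i$. For a constant $c_1>0$ we obtain

$$e_i|u_{P,0}(z_i)|e^{\varphi_i}\le Ce^{-2c_1|\lambda_i|^2}\,e_\star|u_{P,0}(z_\star)|e^{\varphi_\star}.\tag{A.5}$$

**An entire function below the potential.** Let $\mathcal N=\{l:|\Lambda_l-\Lambda_\star|\le2L\}$, so that $|\mathcal N|\le CL/\delta$. Put

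$$x_l(\lambda)=L^{-2}\big(L^{-3}+L^4|\omega_l-\omega_\star|^2+|\lambda-\lambda_l|^2\big),$$

$$G(\lambda)=\prod_{l\in\mathcal N}\Big[\Big(1-\frac{\bar\lambda_l\lambda}{L^2x_l(0)}\Big)\exp\Big(\frac{H_1'(x_l(0))\,\bar\lambda_l\lambda}{L^2}\Big)\Big]^{n_0}.$$

By the Cauchy–Schwarz inequality, the squared modulus of the $l$-th linear factor is at most $x_l(\lambda)/x_l(0)$. By the concavity of $H_1$, the logarithm of the modulus of the $l$-th bracket is then at most

$$\tfrac12\big[H(x_l(\lambda))-H(x_l(0))+|\lambda|^2/L^2\big].$$

For $l=\star$ the linear factor equals one, so this bound improves by $\frac12\log(1+L^3|\lambda|^2)$. The terms of $\varphi(q_\star+\lambda,L^2\omega_\star)$ with $l\notin\mathcal N$ vanish for $|\lambda|\le L$. For $|\lambda|>L$ their sum is at least $-C\vartheta|\lambda|^2$, by (A.3). Hence

$$|G(\lambda)|\le(1+L^3|\lambda|^2)^{-n_0/2}\exp\big(\varphi(q_\star+\lambda,L^2\omega_\star)-\varphi_\star+C\vartheta|\lambda|^2\big).\tag{A.6}$$

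Since $G(0)=1$, this bound and (A.3) also give $|G'(0)|\le CL^{3/2}$.

**The isolating response.** Fix a function $\Theta$ of Gevrey class $10/9$, supported in the unit ball of $\mathbb R^{d-1}$, with integral one. Define

$$u(z)=\int G(\partial_v)\Big[\frac{u_{P+v,\sqrt Rs}(z)}{u_{P+v,\sqrt Rs}(z_\star)}\Big]_{v=0}\Theta(s)\,ds .$$

The integral is omitted when $d=1$. The function $u$ solves the heat equation, and $u(z_\star)=1$.

The exponential part of $G(\partial_v)$ is a translation by at most $C/\delta\le L$. The polynomial part has degree at most $CL/\delta$, and its linear factors have coefficients at most $L^{3/2}$. By Cauchy's estimates on a unit disc it costs a factor at most $e^{L^2}$. For $|v|\le L+2$, the denominator has modulus at least $e^{-CRL}|u_{P,0}(z_\star)|$. Therefore

$$\Big|\int u\,d\nu\Big|\le e^{CRL}\,\mathcal O/|u_{P,0}(z_\star)|.\tag{A.7}$$

Now let $\Delta$ denote differences between $z$ and $z_\star$. Put $\tau=\Delta(1/(r+t))$ and $\xi=\sqrt{-\tau}\,Z$, with $Z$ standard normal. From (1) and $e^{v\lambda-v^2\tau/2}=Ee^{v(\lambda+\xi)}$ we get

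$$u(z)=\frac{u_{P,0}(z)}{u_{P,0}(z_\star)}\,X(z)\,E\,G(\lambda+\xi),\qquad X(z)=\int e^{\mathrm i\sqrt Rs\cdot\Delta\omega-R\Delta(\beta t)|s|^2/2}\,\Theta(s)\,ds .$$

By (A.2), $|\tau|$ and $|\Delta(\beta t)|$ are at most $C|\lambda|/R\le C$. By Cauchy's estimates, multiplication by $e^{-R\Delta(\beta t)|s|^2/2}$ increases the Gevrey bounds of $\Theta$ by at most a factor $Ce^{C|\lambda|}$. The Fourier decay of Gevrey functions, with $\sqrt R=L^4$, gives

$$|X(z)|\le C\exp\big(C|\lambda|-cL^{3.6}|\Delta\omega|^{0.9}\big).\tag{A.8}$$

**The other atoms.** Let $z$ be within $2R^{-3}$ of an atom $z_i$ with $e_i>0$. By (A.3) and (A.4),

$$\varphi(q_\star+\lambda+\xi,L^2\omega_\star)\le\varphi_i+C+C|\lambda|^{1/2}|Z|+CL^{3.35}|\Delta\omega|^{0.9}.$$

Combine this with (A.5), (A.6) and (A.8), and apply the Cauchy–Schwarz inequality to the expectation. For small $\vartheta$, the normal decay in (A.5) absorbs the factors $e^{C|\lambda|+C\vartheta|\lambda|^2}$. We obtain

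$$e_i|u(z)|\le Ce_\star\exp\big(-c_1|\lambda|^2-cL^{3.6}|\Delta\omega|^{0.9}\big)\Big[E\,(1+L^3|\lambda+\xi|^2)^{-n_0}\Big]^{1/2}.\tag{A.9}$$

In particular, $|u|\le C$ within $2R^{-3}$ of $z_\star$.

Suppose that $z_i$ is neither $z_\star$ nor its partner. By (A.2), $|\lambda|+|\Delta\omega|\ge c\delta\ge2/L$. If $|\Delta\omega|\ge1/L$, the exponential in (A.9) is at most $e^{-cL^2}$. If $|\lambda|\ge1/L$, then $|\xi|\le|\lambda|/2$ except with probability at most $2e^{-cL^7}$, and the expectation is at most $CL^{-n_0}$. In both cases

$$e_i|u(z)|\le CL^{-n_0/2}e_\star=CR^{-3d-35}e_\star .$$

Within $R^{-3}$ of $z_i$, the interior estimates give the same bound, multiplied by $CR^{12}$, for the derivatives of $u$ of order at most two. These control the tight pairs. The atoms other than $z_\star$ and its partner thus contribute at most $R^{-20}e_\star$ to $\int u\,d\nu$. Put

$$\mathcal R=e^{CRL}\,\mathcal O/|u_{P,0}(z_\star)|+R^{-20}e_\star .$$

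If $z_\star$ has no partner, we have shown that $e_\star\le\mathcal R$.

**The partner.** Otherwise let $\check z$ be the partner, with mass $\check c$. For $1\le a\le d$ put

$$\mathcal D_a=(\mu_a-\check\mu_a)+(t-\check t)\,\partial_{\mu_a}.$$

From (1),

$$\mathcal D_1u_{P,s}=\big(P-\check\mu_1+(r+\check t)\,\partial_P\big)u_{P,s},$$

$$\mathcal D_au_{P,s}=-\big(\check\mu_a+\mathrm i\check ts_a+\mathrm i(1+\check t/R^2)\,\partial_{s_a}\big)u_{P,s}\qquad(a\ge2).$$

Cauchy's estimate in $P$, or an integration by parts in $s$, shows that (A.7) holds also for $\mathcal D_au$. The coefficients of $\mathcal D_a$ are $O(R^2)$, so the other atoms again contribute at most $R^{-20}e_\star$.

Every $\mathcal D_au$ vanishes at $\check z$. Their values at $z_\star$ form the vector

$$\mu_\star-\check\mu+(t_\star-\check t)\,\nabla_\mu u(z_\star).$$

Here $|\nabla_\mu u(z_\star)|\le CR$. Its first component is $-q_\star+G'(0)/(r+t_\star)$, whose imaginary part has modulus at least $cR$. The vector therefore has length at least $c\rho(z_\star,\check z)$, and

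$$|c_\star|\,\rho(z_\star,\check z)\le C\mathcal R .$$

If the pair is not tight, this gives $e_\star\le CR^3\mathcal R$. If it is tight, then $|\check c|\le|c_\star|$, and the test with $u$ itself gives

$$|c_\star+\check c|\le\mathcal R+|\check c|\,|u(\check z)-1|\le\mathcal R+CR^6|c_\star|\,\rho(z_\star,\check z).$$

**Conclusion.** In every case $e_\star\le CR^6\mathcal R$. Absorbing the term $CR^{-14}e_\star$, we find $e_\star|u_{P,0}(z_\star)|\le e^{CRL}\mathcal O$. The maximality of $F(\star,P)$ and (A.3) give

$$\max_je_j|u_{Rp_0,0}(z_j)|\le e^{L^2}e_\star|u_{P,0}(z_\star)| .$$

Since $RL=R^{9/8}$, the lemma follows from (A.1). ∎
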